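\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{A Counting Proof of Global Convergence\\ for the Feature Generating Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the global convergence theorem of
Tan, Tsang and Wang for the Feature Generating Machine, a cutting plane
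method for feature selection. We sort the infinitely many constraints of the
underlying program into finitely many classes, and show that the current
iterate is optimal whenever the next constraint falls into a class already
seen. The proof uses no compactness, limit points, continuity estimates or
duality, and it allows ties in the choice of constraint to be broken
arbitrarily. It also strengthens the theorem: even in a run that never
terminates, the iterates equal the optimal solution after finitely many
steps.
\end{abstract}

\section{Introduction}

When a dataset has a very large number of features, a classifier cannot be
trained on all of them at once. The Feature Generating Machine (FGM) of
\citet{tan2012}, which extends \citet{tan2010}, therefore brings in features
a few at a time. It treats feature selection as a semi-infinite program
(SIP) with one constraint for each scaling vector $\bd$ in a polytope $\D$,
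and it repeatedly adds a most violated constraint to a finite subproblem.
The main guarantee for the method is Theorem~2 of \citet{tan2012}: if both
steps are solved exactly, then FGM either stops at a global optimum or
converges to one.

Two kinds of argument are commonly used for such results. The first is
analytic and goes back to \citet{kelley1960}. It confines the iterates to a
compact set, and uses continuity to show that a constraint generated at one
iterate almost certifies any later iterate nearby. \citet{tan2012} take this
route. The second is combinatorial: if every generated $\bd$ is a vertex of
$\D$, then some vertex must be repeated \citep{benders1962,hohenbalken1977}.
This is much shorter. However, it proves only a special case, because the
theorem permits any most violated $\bd$, and a run may generate infinitely
many different ones.

In this paper, we show that one extrapolation step makes counting prove the
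whole theorem. The contributions are as follows.
\begin{itemize}
\item The terminating and the nonterminating cases both follow from one
elementary lemma. No outside result is used.
\item Convergence is improved to exact optimality after at most
$2\cdot 3^p$ iterations, where $p$ is the number of features or groups,
however ties are broken.
\end{itemize}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:fgm}
contains the algorithm and the complete proof. Section~\ref{sec:ext} treats
other losses and kernels. Section~\ref{sec:related} compares the proof with
earlier ones, and Section~\ref{sec:conc} concludes.

\section{Feature Selection Through Semi-Infinite Programming}
\label{sec:problem}

We write $'$ for the transpose, $\|\cdot\|$ for the Euclidean norm, $\one$
for the all-ones vector and $\odot$ for the entrywise product. The relations
$\preceq$ and $\succeq$ are entrywise. Iteration numbers appear as
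superscripts.

The data are $\x_1,\dots,\x_n\in\R^m$ with labels $\y\in\{\pm1\}^n$, and the
parameters are $B,C>0$. The features form groups $\G_1,\dots,\G_p$; ordinary
feature selection is the case of singleton groups. Let
\[
\A=\{\ba\in\R^n \mid \ba\succeq\zero,\ \y'\ba=0\},\qquad
\D=\{\bd\in\R^p \mid \zero\preceq\bd\preceq\one,\ \one'\bd\le B\}.
\]
With $\x_{i\G_j}$ denoting the restriction of $\x_i$ to $\G_j$, define
\begin{equation}\label{eq:f}
s_j(\ba)=\Big\|\sum_{i=1}^n\alpha_iy_i\x_{i\G_j}\Big\|^2,\qquad
f(\ba,\bd)=\frac12\sum_{j=1}^p d_j\,s_j(\ba)+\frac{1}{2C}\|\ba\|^2-\one'\ba .
\end{equation}
The SIP of \citet{tan2012} is
\begin{equation}\label{eq:sip}
\min_{\ba\in\A,\ \theta\in\R}\ \theta
\qquad\text{s.t.}\qquad f(\ba,\bd)\le\theta\quad\text{for all }\bd\in\D .
\end{equation}

\section{Global Convergence of the Feature Generating Machine}
\label{sec:fgm}

\subsection{The Cutting Plane Algorithm}

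FGM starts from $\ba^0=C\one$. Iteration $t=1,2,\dots$ has two steps.
\begin{enumerate}
\item \emph{Worst-case analysis.} Choose any maximizer $\bd^t$ of
$f(\ba^{t-1},\cdot)$ over $\D$. Terminate if
$\bd^t\in\{\bd^1,\dots,\bd^{t-1}\}$.
\item \emph{Subproblem optimization.} Let $(\ba^t,\theta^t)$ solve
\begin{equation}\label{eq:sub}
\min_{\ba\in\A,\ \theta\in\R}\ \theta
\qquad\text{s.t.}\qquad f(\ba,\bd^h)\le\theta\quad\text{for }h=1,\dots,t .
\end{equation}
\end{enumerate}
The termination rule is the one used in the convergence analysis of
\citet[Section~3.2]{tan2012}.

\subsection{Convergence Analysis}

The \emph{pattern} of $\bd\in\D$ records which coordinates equal $0$, which
equal $1$, and whether $\one'\bd=B$. In other words, it lists the defining
inequalities of $\D$ that are tight at $\bd$. There are at most
$N=2\cdot3^p$ patterns.

\begin{lemma}\label{lem:repeat}
If $\bd^{t+1}$ has the same pattern as $\bd^h$ for some $h\le t$, then
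$(\ba^t,\theta^t)$ is a global optimal solution of \eqref{eq:sip}.
\end{lemma}

\begin{proof}
Let $\bd=\bd^{t+1}+\epsilon(\bd^{t+1}-\bd^h)$. A defining inequality of $\D$
that is tight at $\bd^{t+1}$ is tight at $\bd^h$, and hence at $\bd$. The
other defining inequalities remain strict for small $\epsilon>0$. For such
an $\epsilon$ we have $\bd\in\D$. Since $f(\ba^t,\cdot)$ is affine and
$\bd^{t+1}$ maximizes it over $\D$,
\[
0\ \ge\ f(\ba^t,\bd)-f(\ba^t,\bd^{t+1})
\ =\ \epsilon\,\big(f(\ba^t,\bd^{t+1})-f(\ba^t,\bd^h)\big).
\]
Therefore
$\max_{\D}f(\ba^t,\cdot)=f(\ba^t,\bd^{t+1})\le f(\ba^t,\bd^h)\le\theta^t$,
so $(\ba^t,\theta^t)$ is feasible for \eqref{eq:sip}. It is optimal because
it solves the relaxation \eqref{eq:sub}.
\end{proof}

The next statement contains Theorem~2 of \citet{tan2012}, under the same
hypothesis.

\begin{thm}\label{thm:main}
Suppose that both steps of FGM are solved exactly. Then \eqref{eq:sip} has a
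unique global optimal solution $(\ba^*,\theta^*)$, and the following hold.
\begin{enumerate}
\item[(I)] If FGM terminates at iteration $t+1$, then
$(\ba^t,\theta^t)=(\ba^*,\theta^*)$.
\item[(II)] Otherwise, $(\ba^t,\theta^t)=(\ba^*,\theta^*)$ for all but at
most $N$ values of $t$. In particular, the whole sequence converges to
$(\ba^*,\theta^*)$.
\end{enumerate}
\end{thm}

\begin{proof}
In case (I), $\bd^{t+1}=\bd^h$ for some $h\le t$, so Lemma~\ref{lem:repeat}
applies. In case (II), it applies to every $t$ unless $\bd^{t+1}$ is the
first generated vector of its pattern, which happens at most $N$ times. In
both cases an optimal solution thus exists. It is unique because
\eqref{eq:sip} minimizes $\max_{\bd\in\D}f(\ba,\bd)$ over the convex set
$\A$, and this function is strictly convex, being $\|\ba\|^2/(2C)$ plus a
maximum of convex functions.
\end{proof}

\begin{remark}
The exceptional iterates come first. Two of $\bd^1,\dots,\bd^{N+1}$ share a
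pattern, so some iterate with $t\le N$ is optimal. This iterate stays
feasible as constraints are added, so it solves every later subproblem, and
by strict convexity it is the only solution. It also follows that the
alternative stopping test $f(\ba^t,\bd^{t+1})\le\theta^t+\epsilon$ of
\citet[Section~5.4.1]{tan2012} is met for some $t\le N$, even with
$\epsilon=0$.
\end{remark}

\begin{remark}\label{rem:ties}
Case (II) can occur. Take two singleton groups, $B=1$, $\x_1=(1,1)'$,
$\x_2=\zero$ and $\y=(1,-1)'$. Then $s_1(\ba)=s_2(\ba)$ for every $\ba$, so
$\bd^t=(1/t,\,1-1/t)'$ is a valid choice at each iteration, and no vector is
repeated.
\end{remark}

\section{Extensions to Other Losses and Kernels}\label{sec:ext}

\citet{tan2012} also apply FGM to variants of \eqref{eq:sip}. We cover them
here for completeness; Theorem~\ref{thm:main} does not depend on this
section.

\subsection{Logistic Loss and Additive Kernels}

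The proof used only that $f$ is affine in $\bd$ and, for uniqueness, that
$\max_{\bd\in\D}f(\cdot,\bd)$ is strictly convex on the convex set $\A$. For
additive kernels, $s_j(\ba)$ becomes $(\ba\odot\y)'\K_j(\ba\odot\y)$ with
$\K_j$ positive semidefinite, which is still convex. For the logistic loss,
$\A$ gains the constraint $\ba\preceq C\one$, and the last two terms of $f$
are replaced by the strictly convex function
\[
\sum_{i=1}^n\big(\alpha_i\log\alpha_i+(C-\alpha_i)\log(C-\alpha_i)\big),
\qquad 0\log0=0 .
\]
Both properties persist, so Theorem~\ref{thm:main} holds in these settings
with the same proof.

\subsection{General Kernels}

For a general kernel, the Gram matrix $\K_{\bd}$ of the scaled data need not
be affine in $\bd$, and the counterpart of \eqref{eq:f} is
\[
f_{\K}(\ba,\bd)=\frac12(\ba\odot\y)'\K_{\bd}(\ba\odot\y)
+\frac1{2C}\|\ba\|^2-\one'\ba .
\]
Counting still gives convergence if patterns are replaced by small cells of
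matrices.

\begin{prop}\label{prop:kernel}
Let $\{\K_{\bd}\}_{\bd\in\D}$ be a bounded family of positive semidefinite
matrices. Replace $f$ by $f_{\K}$, and suppose that both steps of FGM are
solved exactly. Then FGM either terminates at a global optimal solution of
\eqref{eq:sip} or converges to one.
\end{prop}

The proof is given in Appendix~A.

\section{Connections to Earlier Proofs}\label{sec:related}

\subsection{Relation to Compactness Arguments}

The proof of \citet{tan2012} belongs to the tradition of \citet{kelley1960}
and \citet{blankenship1976}. Following \citet{chen2008}, it first builds
monotone upper and lower bounds on $\theta^*$, which settle the terminating
case. For the other case it extracts a limit point, shows that this point
satisfies every generated constraint, and uses continuity of the maximal
violation to show that it satisfies all constraints.

A complete version needs two further steps, both routine. The iterates must
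be shown to be bounded, since $\A$ is treated there as compact but is an
unbounded cone whenever both labels occur. Uniqueness is then needed to pass
from limit points to the whole sequence. The packing argument of
\citet{mutapcic2009} avoids limit points, but it needs a bounded domain and
a uniform Lipschitz constant, and it gives feasibility only up to a positive
tolerance.

Of these ingredients, Section~\ref{sec:fgm} retains only uniqueness. The
analytic proofs look for two iterates that are close, and must then control
an error. We look for two patterns that are equal, so there is no error to
control.

\subsection{Connection to Vertex Counting}

The closest earlier argument, and the starting point of ours, is the
finiteness proof for Benders decomposition \citep{benders1962} and for
simplicial decomposition \citep{hohenbalken1977}. Versions for problems
similar to \eqref{eq:sip} appear in \citet[Theorem~3.5]{zhou2018} and
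\citet[Section~2.2.5]{braun2022}, and recently in
\citet[Appendix~A.3]{richtarik2026}. They count vertices or sets of
vertices, and so rely on the maximization step returning a vertex.

That argument suffices for the sorting routine in Algorithm~2 of
\citet{tan2012}, which returns $0$--$1$ vectors, and for the binary model of
\citet{tan2010}. It says nothing about case (II), which arises precisely
when infinitely many different vectors are generated, as in
Remark~\ref{rem:ties}. Lemma~\ref{lem:repeat} removes the restriction.

The extrapolation in the lemma is also classical. The points with a given
pattern form the relative interior of a face of $\D$, and prolonging a
segment is the standard way to show that an affine function maximized at a
relative interior point is constant
\citep[cf.][Theorems~6.4 and~32.1]{rockafellar1970}. What we contribute is
the combination of these two ideas into a proof of the full FGM theorem. We
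know of no earlier such proof, although counting faces in place of vertices
is elementary enough that it may be folklore in other settings.

\section{Conclusions}\label{sec:conc}

In this paper, the global convergence of FGM has been derived from two
facts: there are finitely many patterns, and a repeated pattern certifies
optimality. The argument places no condition on tie-breaking and shows that
the optimum is reached exactly. The bound $2\cdot3^p$ does not depend on the
data or on $C$. It is exponential, however, and does not explain the small
number of iterations that FGM needs in practice.

\section*{Appendix A. Proof of Proposition~\ref{prop:kernel}}

\begin{proof}
Let $g(\ba)=\sup_{\bd\in\D}f_{\K}(\ba,\bd)$. This function is finite and
convex on $\R^n$, and hence continuous. Moreover,
\begin{equation}\label{eq:coercive}
f_{\K}(\ba,\bd)\ge\frac1{2C}\|\ba\|^2-\sqrt n\,\|\ba\|
\qquad\text{for all }\bd\in\D .
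\end{equation}
So $g$ has a minimizer $\ba^*$ on the closed set $\A$, and
$(\ba^*,\theta^*)$ with $\theta^*=g(\ba^*)$ solves \eqref{eq:sip}. For
$t\ge1$ we have $f_{\K}(\ba^t,\bd^1)\le\theta^t\le\theta^*\le g(\zero)=0$,
so \eqref{eq:coercive} gives $\|\ba^t\|^2\le4C^2n$.

Suppose that $\K_{\bd^{t+1}}$ is within $\delta\ge0$ of $\K_{\bd^h}$ in
spectral norm for some $h\le t$. Then
\[
\theta^t\le\theta^*\le g(\ba^t)=f_{\K}(\ba^t,\bd^{t+1})
\le f_{\K}(\ba^t,\bd^h)+2C^2n\delta\le\theta^t+2C^2n\delta .
\]
Since $g-\|\cdot\|^2/(2C)$ is convex, we also have
\[
\theta^*\le g\Big(\frac{\ba^t+\ba^*}{2}\Big)
\le\frac{g(\ba^t)+\theta^*}{2}-\frac{\|\ba^t-\ba^*\|^2}{8C}.
\]
Together these give
\begin{equation}\label{eq:close}
0\le\theta^*-\theta^t\le2C^2n\delta,\qquad
\|\ba^t-\ba^*\|^2\le8C^3n\delta .
\end{equation}

If FGM terminates at iteration $t+1$, take $\delta=0$. Otherwise, fix
$\delta>0$ and partition the bounded family $\{\K_{\bd}\}$ into finitely
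many cells of diameter at most $\delta$. Then \eqref{eq:close} holds unless
$\K_{\bd^{t+1}}$ is the first generated matrix in its cell, so it holds for
all but finitely many $t$. As $\delta$ is arbitrary,
$(\ba^t,\theta^t)\to(\ba^*,\theta^*)$.
\end{proof}

\end{document}
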